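# A Uniformly Most Robust Learner for Tabular Offline RL with Heavy-Tailed Rewards and Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular offline reinforcement learning (RL) when rewards have only a bounded $(1+\gamma)$-th moment and an attacker may rewrite a fraction of the rewards and transitions recorded for each state-action pair. Chen et al. (2024) gave a sufficient condition for recovering an optimal policy and asked for one that is also necessary. We assume a known bound on the uncentered moment and that every available action is sampled. We show that one polynomial-time learner, which is not told the corruption level, is asymptotically the most robust on every MDP simultaneously. Any loss that an attacker can inflict on it can be inflicted, with arbitrarily little extra budget, on every learner that is consistent on clean data. This determines the exact recovery threshold of each MDP. For corruption levels up to $1/2$ and rewards that meet the moment bound with constant slack, the learner's error exponent also matches a two-point lower bound up to a constant factor, unless the instance is very easy. For centered moments and a known small bound on the corruption level, the threshold result holds up to an inflation of the moment bound that vanishes with that level.

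## 1 Introduction

Offline RL learns a policy from a fixed dataset, so the learner cannot check a suspicious observation by collecting another. Heavy tails make this harder, since genuine rewards can look like outliers. Guarantees under data corruption therefore usually contain a bias term that persists with infinite data (Zhang et al. 2022).

Chen et al. (2024) observed that biased values need not produce wrong decisions. Under $\epsilon$-corruption, their version of pessimistic value iteration (PEVI) attains the optimal value from enough data if
$$2H\big(C_\gamma\sigma\epsilon^{\gamma/(1+\gamma)}+\epsilon H\big)<\Delta^{\mathcal A}_{\min}.\tag{1}$$
Here $H$ is the horizon, $\sigma$ is the moment scale and $\Delta^{\mathcal A}_{\min}$ is the action gap. They left open a necessary and sufficient condition, and a sharper sample complexity.

It is not clear that an exact condition exists, because robustness on one MDP might have to be traded against robustness on another. Standard arguments give only a bracket. The attacker can imitate any valid MDP within distance $\epsilon$, while fitting the nearest valid MDP guarantees distance $2\epsilon$ (Donoho and Liu 1988). Between these radii the loss can jump from zero to a large value. We show that no trade-off is needed.

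Our contributions, for tabular MDPs under Assumptions 1 and 2 below, are as follows.

1. **A uniformly most robust learner.** One algorithm has asymptotic worst-case suboptimality no larger than that of any consistent learner facing a slightly larger budget. This holds for every MDP and every allocation of the budget. The recovery threshold is the point at which a *robust action gap* vanishes (Theorem 1, Corollary 1).
2. **Instance-wise sample complexity.** For budgets up to $1/2$ and constant moment slack, the same algorithm attains a constant fraction of a two-point error exponent. That exponent is optimal up to a constant whenever it is below $1/2$ (Theorem 2).
3. **A mean estimator that does not amplify corruption.** Up to sampling error, its output is the mean of a valid distribution that the attacker could have imitated with the same budget (Theorem 3).

## 2 Related Work

**Robust offline RL:** Zhang et al. (2022) and Ye et al. (2023) bound suboptimality under corruption with function approximation. Zhu et al. (2024) treat heavy-tailed rewards, and Maity and Mitra (2026) treat Q-learning with corrupted rewards and states. Wang, Cui, and Du (2022) study exact recovery from clean data. Our corruption model and action gap come from Chen et al. (2024), the closest work. These papers give rates or sufficient conditions, whereas we compare learners on each MDP.

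**Poisoning attacks:** Ma et al. (2019) compute reward modifications that install a target policy, and Aguilar Escamilla et al. (2026) characterize when rewards can be poisoned in linear MDPs. Our attack is the familiar one of imitating a nearby model. The new point is that one learner suffers nothing worse.

**Robust statistics:** Minimax bias originates with Huber (1964). Donoho and Liu (1988) and He and Simpson (1993) give bias lower bounds and factor-two guarantees for minimum distance estimators. Trimmed means attain optimal worst-case rates (Lugosi and Mendelson 2021; Chen et al. 2024). Our estimator uses the interval-intersection idea behind the extension theorem of McShane (1934).

**Two-point bounds:** Two-point benchmarks over convex classes go back to Donoho and Liu (1991). Dang et al. (2023) study instance-wise mean estimation, and van Parys and Zwart (2026) use convex duality to obtain optimal exponents over moment classes. Alternative-model bounds appear in policy identification (Al Marjani and Proutiere 2021) and in adversarial testing (Barni and Tondi 2013).

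## 3 Preliminary

**MDP formulation:** An MDP $M$ has $S$ states, horizon $H$, initial distribution $p_0$ and finite nonempty action sets $\mathcal A_h(s)$. A *cell* is a triple $x=(h,s,a)$ with $a\in\mathcal A_h(s)$, and $K$ is the number of cells. Cell $x$ has reward law $R_x$ and transition law $P_x$. We write $m(R)$ for the mean of $R$, and put $p=1+\gamma$ and $\alpha=\gamma/p$.

**Assumption 1** (Heavy-tailed rewards). *For known $\gamma\in(0,1]$ and $\sigma\ge1$, every reward law lies in*
$$\mathcal C=\{R:\ \mathbb E_R|Y|^p\le\sigma^p,\ m(R)\in[0,1]\}.$$

We call such an MDP *admissible*. This uncentered moment condition appears in Bubeck, Cesa-Bianchi, and Lugosi (2013). The centered condition of Chen et al. with scale $\sigma_0$ implies it with $\sigma=\sigma_0+1$, and Section 6 also treats their condition directly. Applying Hölder's inequality to the positive and negative parts of $R-R'$ gives
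$$|m(R)-m(R')|\le2\sigma\,\mathrm{TV}(R,R')^\alpha\qquad(R,R'\in\mathcal C).\tag{2}$$

**Policies and gaps:** Policies are deterministic and Markov. Let $\mathrm{SubOpt}(\pi)=V^*_{p_0}-V^\pi_{p_0}$, computed in the true MDP, and call $\pi$ *suboptimal* if this is positive. We assume that a suboptimal policy exists.

Let $\Delta^M_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\Pi^*(M)$ be the set of policies with zero gap at every $(h,s)$. The action gap $\Delta^{\mathcal A}_{\min}$ is the smallest positive gap at a state visited by some policy in $\Pi^*(M)$.

**Definition 1** (Corrupted dataset). *For each step $h$, draw $N$ independent cells from a distribution $\mu_h$. For each draw $x$, record a reward from $R_x$ and an independent next state from $P_x$. A* budget *is a vector $\epsilon=(\epsilon_x^R,\epsilon_x^P)_x$. After inspecting all the data, the attacker may replace an $\epsilon_x^R$ fraction of the rewards and an $\epsilon_x^P$ fraction of the next states in each cell $x$.*

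Chen et al. use *uniform* budgets, whose entries are all equal. We write $\epsilon+t$ for adding $t$ to every entry, $\mu_x$ for the sampling probability of $x$, and $N_x$ for its count.

**Assumption 2** (Coverage). *$\mu_x>0$ for every cell $x$.*

A learner is *consistent* if, on clean data from each admissible MDP, it achieves zero suboptimality with probability tending to one. Some such requirement is needed, since a learner that ignores the data can be perfect on a single MDP.

## 4 Necessary and Sufficient Condition for Exact Policy Recovery

The learner plans in an estimated MDP and uses no pessimism. Its reward estimator SAFE-MEAN, defined in Section 5, runs in polynomial time and needs only $\sigma$ and $\gamma$.

> **Algorithm 1: Value iteration with safe means**
>
> 1. In each cell with data, let $\hat r_x$ be the SAFE-MEAN of the observed rewards, and let $\hat P_x$ be the empirical law of the observed next states.
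> 2. In each empty cell, let $\hat r_x=0$ and let $\hat P_x$ be uniform.
> 3. Run backward induction on $(\hat r,\hat P)$ and return a greedy policy $\hat\pi$.

Let $\mathcal N_\epsilon(M)$ be the set of admissible $M'$ with $\mathrm{TV}(R_x,R'_x)\le\epsilon_x^R$ and $\mathrm{TV}(P_x,P'_x)\le\epsilon_x^P$ for all $x$.

**Definition 2.** *The set of* forcible policies *and the* robust action gap *are*
$$\mathcal F_\epsilon=\bigcup_{M'\in\mathcal N_\epsilon(M)}\Pi^*(M'),\qquad
\Gamma_\epsilon=\min_{M'\in\mathcal N_\epsilon(M)}\ \min_{\pi:\,\mathrm{SubOpt}(\pi)>0}\ \max_{h,s}\Delta_h^{M'}(s,\pi_h(s)).$$

The minimum is attained (Lemma 2), so $\Gamma_\epsilon>0$ exactly when no suboptimal policy is forcible.

Also $\Gamma_0=\Delta^{\mathcal A}_{\min}$. A suboptimal policy makes its first mistake at a state that some optimal policy visits, and a single deviation from an optimal policy attains the action gap.

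**Theorem 1** (Uniform robustness). *Under Assumptions 1 and 2, the following hold for every admissible $M$ and every budget $\epsilon$.*

*(a) Algorithm 1 satisfies $\mathbb P(\hat\pi\in\mathcal F_\epsilon)\to1$ as $N\to\infty$, uniformly over attacks.*

*(b) For each $\pi\in\mathcal F_\epsilon$ and $t>0$, some attack with budget $\epsilon+t$ makes every consistent learner return $\pi$ with probability tending to one. Actions at step 1 outside the support of $p_0$ are disregarded.*

Part (b) applies even to learners that know the budget. Part (a) with $\epsilon=0$ shows that Algorithm 1 is itself consistent.

For a learner $\mathscr A$, define
$$\mathrm{Risk}_\epsilon(\mathscr A,M)=\limsup_{N\to\infty}\ \sup_{\text{attacks}}\ \mathbb E[\mathrm{SubOpt}].$$

**Corollary 1** (Optimality condition). *Under Assumptions 1 and 2, for every admissible $M$, budget $\epsilon$, consistent $\mathscr A$ and $t>0$,*
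$$\mathrm{Risk}_\epsilon(\text{Algorithm 1},M)\le\max_{\pi\in\mathcal F_\epsilon}\mathrm{SubOpt}(\pi)\le\mathrm{Risk}_{\epsilon+t}(\mathscr A,M).$$
*For uniform budgets, put $\epsilon^*=\inf\{\epsilon:\Gamma_\epsilon=0\}$. Then:*

- *If $\epsilon<\epsilon^*$, Algorithm 1 attains the optimal value with probability tending to one.*
- *If $\epsilon>\epsilon^*$, some attack makes every consistent learner fail with probability tending to one.*
- *For all but finitely many $\epsilon$, Algorithm 1 minimizes $\mathrm{Risk}_\epsilon(\cdot,M)$ among consistent learners.*

*Proof.* The display and the first two claims follow directly from Theorem 1. The sets $\mathcal F_\epsilon$ increase with $\epsilon$ and take finitely many values. Except at finitely many $\epsilon$, we therefore have $\mathcal F_{\epsilon-t}=\mathcal F_\epsilon$ for some $t>0$, and part (b) applies at $\epsilon-t$. ∎

We next ask how much data is needed below the threshold. For two laws $R,R'$ and a number $e$, let
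$$k_e(R,R')=\inf\{\mathrm{KL}(\nu\|R)+\mathrm{KL}(\nu'\|R'):\ \mathrm{TV}(\nu,\nu')\le e\}.$$
This measures how atypical the samples must be for corruption to close the remaining distance. Define
$$d_\epsilon(M,M')=\sum_x\mu_x\min\big\{1,\ k_{\epsilon_x^R}(R_x,R_x')+k_{\epsilon_x^P}(P_x,P_x')\big\}.$$
Let $I_\epsilon$ be the infimum of $d_\epsilon(M,M')$ over admissible $M'$ for which $\Pi^*(M')$ contains a policy that is suboptimal in $M$. By Lemma 2, $I_\epsilon>0$ exactly when $\Gamma_\epsilon>0$.

**Theorem 2** (Sample complexity). *Suppose Assumptions 1 and 2 hold and every entry of $\epsilon$ is at most $1/2$.*

*(a) Suppose $\mathbb E_{R_x}|Y|^p\le(1-\beta)\sigma^p$ for all $x$, where $\beta>0$. For a universal constant $C$, Algorithm 1 attains the optimal value with probability at least $1-\delta$, against every attack, whenever*
$$NI_\epsilon\ge\frac C\beta\Big(KS\log(N+1)+\log\frac2\delta\Big).$$

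*(b) Let $I_\epsilon<I\le1/2$. There are an admissible $M''$ and an attack on $M$ with budget $\epsilon$ such that the following holds for all large $N$ and every learner. With probability at least $\frac18e^{-6NI}$ it fails to attain the optimal value on the attacked data from $M$, or with at least that probability it returns a suboptimal policy for $M''$ on clean data from $M''$.*

Suppose $\beta$ is constant and $0<I_\epsilon<1/2$. As $\delta\to0$, Algorithm 1 then needs $O(\log(1/\delta)/I_\epsilon)$ samples. The same order is necessary for a learner that only has to be correct on the two instances in (b). The constants do not depend on $H$, $S$, $\gamma$ or the distance to the threshold. Both theorems are proved in the appendix.

## 5 Mean Estimation without Amplifying Corruption

A corrupted empirical transition law is still a valid transition law. Rewards are harder, because their corrupted law can lie far outside $\mathcal C$.

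### 5.1 Warm-up: infinite data

Suppose that we observe the corrupted law $O$ exactly. If the true law is $R$, the attacker has spent $\mathrm{TV}(R,O)$. With that budget it could have imitated a valid law with any mean in the interval
$$J(R)=\{m(R'):R'\in\mathcal C,\ \mathrm{TV}(R,R')\le\mathrm{TV}(R,O)\}.$$
We want a number that lies in $J(R)$ for every $R\in\mathcal C$. Given $R_1,R_2\in\mathcal C$ with $t_i=\mathrm{TV}(R_i,O)$, the triangle inequality shows that
$$R_{12}=\frac{t_2R_1+t_1R_2}{t_1+t_2}\quad\text{satisfies}\quad\mathrm{TV}(R_{12},R_i)\le t_i,\quad i=1,2.\tag{3}$$
If $t_1=t_2=0$, take $R_{12}=O$.

Since $\mathcal C$ is convex, $R_{12}\in\mathcal C$, so the intervals intersect pairwise. Compact intervals that intersect pairwise have a common point, namely the infimum of their right endpoints.

Two difficulties remain. This infimum is not evidently computable, and even a clean empirical law may violate the moment bound.

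### 5.2 Main estimator: finite corrupted samples

Divide the $n$ observations by $\sigma$, let $O$ be their empirical law, and put $\mathcal C_0=\{R:\mathbb E_R|Y|^p\le1\}$. For $\lambda>0$ and $D\ge0$, define
$$f_\lambda(y)=y-\lambda|y|^p,\qquad f_\lambda^*=\max_yf_\lambda(y),\qquad g_{\lambda,D}=\max\{f_\lambda,\ f_\lambda^*-D\}.$$
The maximum is attained at $b_\lambda=(p\lambda)^{-1/\gamma}$ and equals $\alpha b_\lambda$.

The function $g_{\lambda,D}$ dominates $f_\lambda$, and its range has length $D$. Hence, for every law $\nu$ and every $R'\in\mathcal C_0$,
$$m(R')\le\lambda+\mathbb E_{R'}f_\lambda\le\lambda+\mathbb E_\nu g_{\lambda,D}+D\,\mathrm{TV}(\nu,R').\tag{4}$$
Let $\Theta=\{(\lambda,D):\lambda+f^*_\lambda\le3n,\ 0\le D\le2n\}$, and set
$$U=\inf_{(\lambda,D)\in\Theta}\ \inf_{R_1\in\mathcal C_0}\big\{\lambda+\mathbb E_{R_1}g_{\lambda,D}+D\,\mathrm{TV}(R_1,O)\big\}.\tag{5}$$

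> **Algorithm 2: SAFE-MEAN**
>
> Compute $\hat U$ with $|\hat U-U|\le1/(2n)$. Return $\sigma(1-1/n)\hat U$, clipped to $[0,1]$.

**Lemma 1.** *$\hat U$ can be computed by solving $\mathrm{poly}(n,1/\gamma)$ linear programs with $\mathrm{poly}(n)$ variables and constraints.*

*Proof.* Given $R_1\in\mathcal C_0$, keep its common part with $O$. Round the rest toward zero onto a grid in $[-T,T]$, where $T=16n^2$. This increases neither the moment nor the distance to $O$.

The mass outside $[-T,T]$ is at most $1/T$, so moving it changes the objective by at most $1/(8n)$. Inside, $g_{\lambda,D}$ is $(1+6nT)$-Lipschitz, so a grid of polynomial size changes the objective by at most $1/(8n)$.

The set $\Theta$ is a rectangle on which $b_\lambda\le6n/\gamma$. For fixed $R_1\in\mathcal C_0$, the objective is therefore $(2+(6n/\gamma)^2)$-Lipschitz in $\lambda$ and $1$-Lipschitz in $D$. Restricting $\Theta$ to a polynomial grid costs at most $1/(4n)$. At each grid point, minimizing over laws supported on the data and the reward grid is a linear program. ∎

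**Theorem 3** (No amplification). *Let $R\in\mathcal C$ satisfy $\mathbb E_R|Y|^p\le(1-\beta)\sigma^p$ with $\beta\ge0$. Fix $e\ge0$ and $\ell\ge1$, and suppose that*
$$\eta:=\min\Big\{2\sqrt{\ell/n},\ \frac{4\ell}{\beta n}\Big\}<1.$$
*With probability at least $1-4\exp(-\ell)$ over $n$ samples from $R$, the following holds for every replacement of at most $en$ samples. The output of SAFE-MEAN equals $m(R')$ for some $R'\in\mathcal C$, and some law $\nu$ satisfies*
$$\mathrm{KL}(\nu\|R)\le\ell/n,\qquad\mathrm{TV}(\nu,R')\le e+5\eta.$$

The coefficient of $e$ is exactly one, although the estimator is given none of $e,\ell,\beta$.

*Proof.* Work in units of $\sigma$. Let $\hat R$ be the clean empirical law and put $t=e+4\eta$.

*Step 1: repairing the clean sample.* Mark a draw if it lies in the upper $\eta$-tail of $|Y|$ under $R$, randomizing at a boundary atom. Let $Z=|Y|^p\,\mathbb 1\{\text{unmarked}\}$ and $\omega=1-\mathbb EZ$. Then $\omega\ge\max\{\beta,\eta\}$, so
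$$1/n\le\ell/n\le\eta\omega/4\le\eta/4.\tag{6}$$
The marked part of $R$ has mass $\eta$ and contributes at most $\omega$ to the moment. Hence $Z\le\omega/\eta$ and $\mathbb EZ^2\le\omega/\eta$.

We use Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.10). For i.i.d. variables in $[0,B]$ with second moment at most $v$, the average exceeds the mean by more than $\sqrt{2v\ell/n}+B\ell/(3n)$ with probability at most $\exp(-\ell)$. By (6), with probability at least $1-2\exp(-\ell)$:

- the average of $Z$ is at most $1-\omega+\omega/\sqrt2+\omega^2/12\le1$;
- the marked fraction is at most $\eta+\eta/\sqrt2+\eta/12\le2\eta$.

Moving the marked samples to zero then gives a law $\tilde R$ with
$$\tilde R\in\mathcal C_0,\qquad\mathrm{TV}(\tilde R,\hat R)\le2\eta,\qquad\mathrm{TV}(\tilde R,O)\le e+2\eta.\tag{7}$$

*Step 2: duality.* Call a pair $(\nu,R')$ *feasible* if $\mathrm{KL}(\nu\|R)\le\ell/n$, $R'\in\mathcal C_0$ and $\mathrm{TV}(\nu,R')\le t$. Feasible pairs form a convex set. Their means $m(R')$ therefore form an interval, with endpoints $-1\le\Phi^-\le\Phi^+\le1$.

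The moment and total variation constraints hold strictly when $\nu=R$ and $R'$ is $R$ mixed with a small mass at zero. By Lagrange duality under Slater's condition (Luenberger 1969, §8.6), there are $\lambda,D\ge0$ such that
$$\Phi^+=\sup\big\{m(R')+\lambda(1-\mathbb E_{R'}|Y|^p)+D(t-\mathrm{TV}(\nu,R'))\big\}.$$
The supremum is over $\nu$ in the KL ball and $R'$ with finite $p$-th moment. It is finite, so $\lambda>0$.

Given $\nu$, choose $R'$ by moving to $b_\lambda$ every point at which $f_\lambda<f_\lambda^*-D$. Writing $g=g_{\lambda,D}$, we obtain
$$\Phi^+\ge\lambda+Dt+\sup\{\mathbb E_\nu g:\mathrm{KL}(\nu\|R)\le\ell/n\}.\tag{8}$$
Since $\lambda+\mathbb E_Rg\ge m(R)\ge-1$, this gives $D\le2/t\le2n$. Since $g\ge f_\lambda^*-D$, it also gives $\lambda+f_\lambda^*\le1+D\le3n$. Thus $(\lambda,D)\in\Theta$.

The function $g$ is bounded and does not depend on the sample. The Cramér–Chernoff bound states that
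$$\mathbb P(\mathbb E_{\hat R}g\ge a)\le\exp\big(-n\inf\{\mathrm{KL}(\nu\|R):\mathbb E_\nu g\ge a\}\big).$$
Let $a$ decrease to the supremum in (8). With probability at least $1-\exp(-\ell)$,
$$\lambda+\mathbb E_{\hat R}g+Dt\le\Phi^+.\tag{9}$$
Apply the same argument to $-Y$ and then use (4). With probability at least $1-\exp(-\ell)$,
$$m(R')\ge\Phi^-\quad\text{for all }R'\in\mathcal C_0\text{ with }\mathrm{TV}(R',\hat R)\le t.\tag{10}$$

*Step 3: locating $U$.* Insert $(\lambda,D,\tilde R)$ into (5). By (7) and (9),
$$U\le\lambda+\mathbb E_{\hat R}g+2\eta D+(e+2\eta)D\le\Phi^+.$$
Conversely, take any candidate $(\lambda_1,D_1,R_1)$ in (5), and form the mixture $R_{12}\in\mathcal C_0$ of (3) with $R_2=\tilde R$. By (4) with $\nu=R_1$, the candidate's value is at least $m(R_{12})$. By (3) and (7), $\mathrm{TV}(R_{12},\hat R)\le t$. So (10) gives $U\ge\Phi^-$.

*Step 4: rounding and clipping.* Some feasible pair has $|m(R')-\hat U|\le1/n$. Put $z=(n-1)(\hat U-m(R'))\in[-1,1]$. The law $(1-1/n)R'+\delta_z/n$ lies in $\mathcal C_0$ and has mean $(1-1/n)\hat U$. Its distance from $\nu$ is at most $t+1/n\le e+5\eta$.

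Clipping moves the estimate toward $m(R)$ without passing it. The clipped value is attained by mixing the pair with $(R,R)$, which preserves every constraint. ∎

## 6 Comparison with the Action-Gap Condition

**An explicit threshold:** Consider a two-armed bandit with deterministic rewards $r_1>r_2$ and a uniform budget. The laws within distance $\epsilon$ of $\delta_r$ are the mixtures $(1-\epsilon)\delta_r+\epsilon B$. By Jensen's inequality, point masses $B$ give the extreme means. Hence $\Gamma_\epsilon>0$ exactly when
$$(1-\epsilon)(r_1-r_2)>\epsilon^\alpha\sum_{i=1,2}\big(\sigma^p-(1-\epsilon)r_i^p\big)^{1/p}.$$

**Dependence on the horizon:** The true threshold can be much larger than (1) suggests.

**Proposition 1.** *Suppose that $\mathrm{TV}(P_x,P_{x'})\le1-\theta$ for all cells $x,x'$ in the same step, where $\theta\ge0$. For a uniform budget $\epsilon$, let $\kappa=\min\{1,1-\theta+2\epsilon\}$ and $\tau=\sum_{j=0}^{H-1}\kappa^j$. Then*
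$$\Gamma_\epsilon\ge\Delta^{\mathcal A}_{\min}-2\tau(2\sigma\epsilon^\alpha+\epsilon\tau).$$

*Proof.* Write $\mathrm{sp}$ for maximum minus minimum. Backward induction gives $\mathrm{sp}(V_h^*)\le\tau$. Let $M'\in\mathcal N_\epsilon(M)$ have optimal values $Q',V'$. Then
$$Q'_h-Q_h^*=(r'-r)+(P'-P)V^*_{h+1}+P'(V'_{h+1}-V_{h+1}^*).$$
The values of $V'_h-V_h^*$ lie between the extremes of $Q'_h-Q_h^*$. With (2), this gives
$$\mathrm{sp}(Q'_h-Q_h^*)\le2(2\sigma\epsilon^\alpha+\epsilon\tau)+\kappa\,\mathrm{sp}(Q'_{h+1}-Q_{h+1}^*).$$
Each span is therefore at most $2\tau(2\sigma\epsilon^\alpha+\epsilon\tau)$, and no gap changes by more than this. ∎

Since $\tau\le H$, a condition of the form (1) always suffices. If $\theta>0$ and $\epsilon\le\theta/4$, then $\tau\le2/\theta$, so Algorithm 1 tolerates a corruption level independent of $H$.

In contrast, the PEVI of Chen et al. subtracts at least $\epsilon H$ at each step. Once $\epsilon H\ge1$, all its Q-values are zero whenever its reward confidence bounds hold.

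**Centered moments:** Let $\mathcal C^{\rm cen}_\sigma$ be the set of laws with mean in $[0,1]$ and $\mathbb E|Y-m(R)|^p\le\sigma^p$, for any $\sigma>0$. This is the class used by Chen et al. It is not convex in general.

**Proposition 2.** *With $\mathcal C^{\rm cen}_\sigma$ in place of $\mathcal C$, Theorem 1(b) still holds. If all reward budgets are at most a known $\bar\epsilon\in(0,1/32)$, a recentered version of Algorithm 1 satisfies Theorem 1(a) with $\mathcal F_\epsilon$ defined using $\mathcal C^{\rm cen}_{\sigma'}$. Here $\sigma'=(1+C'_\gamma\bar\epsilon^{\,\alpha})\sigma$, and $C'_\gamma$ depends only on $\gamma$.*

Exact uniform optimality can fail for this class, at least at large budgets. Take $\gamma=1$, $\sigma=0.2$ and two bandits. Their first arms have laws $0.2\delta_{1/2}+0.8\delta_0$ and $0.2\delta_{1/2}+0.8\delta_1$, with budget $0.41$. Their second arms pay $1/2$ and are not corrupted.

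Two valid laws within distance $e$ share a component of weight $1-e$. By Cauchy–Schwarz, its mean is within $\sigma\sqrt{e/(1-e)}$ of each of their means. The first arm's mean can therefore move by less than $0.34$, so $\Gamma_\epsilon>0$ in both bandits. Yet the attacker can turn both first arms into their equal mixture, and no learner succeeds on both.

**Partial coverage:** Suppose that $\mu$ covers all optimal policies, as Chen et al. assume, and also at least one action at each $(h,s)$. Theorem 1 then applies after deleting the uncovered actions, which the learner identifies with probability tending to one. The imitated MDP in part (b) can satisfy the same coverage assumption: give each deleted action zero reward and the transition law of $\pi$'s action.

Theorem 2 does not use a coverage promise. Unlike the bound of Chen et al., it can depend on rarely sampled suboptimal actions.

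## 7 Conclusion

Under an uncentered moment bound and full coverage, tabular offline RL has an asymptotically most robust consistent learner, and its recovery threshold is the point where the robust action gap vanishes. Three questions remain: the best constant in the error exponent, the exponent without moment slack, and the optimal additive term in Theorem 2(a).

## Appendix A: Proof of Theorem 1

**Lemma 2.** *The minimum defining $\Gamma_\epsilon$ is attained, and $\mathcal F_{\epsilon+t}=\mathcal F_\epsilon$ for some $t>0$. Moreover, $I_\epsilon>0$ if and only if $\Gamma_\epsilon>0$.*

*Proof.* The moment bound makes $\mathcal C$ tight and uniformly integrable. The mean is therefore weakly continuous on $\mathcal C$, and $\mathcal C$ is weakly compact. Total variation is weakly lower semicontinuous, so $\mathcal N_\epsilon(M)$ is compact. Gaps are continuous in the mean rewards and transitions, which proves attainment.

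If $\pi\in\mathcal F_{\epsilon+1/j}$ for all $j$, a subsequential limit of the witnessing MDPs shows that $\pi\in\mathcal F_\epsilon$. Since there are finitely many policies, the required $t$ exists.

If $M'\in\mathcal N_\epsilon(M)$, then $d_\epsilon(M,M')=0$. Conversely, if $d_\epsilon(M,M')$ is small enough, Assumption 2 and Pinsker's inequality give $M'\in\mathcal N_{\epsilon+t}(M)$, so $\Pi^*(M')\subseteq\mathcal F_\epsilon$. These two facts prove the last claim. ∎

**Lemma 3** (Removing ties). *Let $M'$ be admissible, $\pi\in\Pi^*(M')$ and $t\in(0,1)$. There is an admissible $M''$ with $R_x''\ge(1-t)R_x'$ and $P_x''\ge(1-t)P_x'$ as measures, in which every policy of optimal value agrees with $\pi$, except at step 1 outside the support of $p_0$.*

*Proof.* Let $i_x=\mathbb 1\{a=\pi_h(s)\}$ and $R_x''=(1-t)R'_x+t\delta_{i_x}$. This law lies in $\mathcal C$ because $\sigma\ge1$. With the transitions unchanged, the optimal values become $(1-t)V'_h+t(H-h+1)$, and every action not chosen by $\pi$ has gap at least $t$.

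Now mix each transition law with the uniform law, using a weight in $(0,t]$ small enough to keep these gaps positive. Every policy then reaches every state at each step $h\ge2$. Suboptimality is the expected sum of gaps along the trajectory, so the claim follows. ∎

*Proof of (a).* Take $t$ from Lemma 2. With probability tending to one, $N_x\ge N\mu_x/2$ for all $x$.

Apply Theorem 3 with $\ell=\sqrt N$ and $\beta=0$, followed by Pinsker's inequality. With probability tending to one, under every attack, each $\hat r_x$ is the mean of a law in $\mathcal C$ within $\epsilon_x^R+t$ of $R_x$. By the law of large numbers, each $\hat P_x$ is also within $\epsilon_x^P+t$ of $P_x$. Hence $\hat\pi\in\mathcal F_{\epsilon+t}=\mathcal F_\epsilon$. ∎

*Proof of (b).* We may assume $t<1$. Apply Lemma 3 with parameter $t/2$ to an MDP witnessing $\pi\in\mathcal F_\epsilon$. This gives $M''\in\mathcal N_{\epsilon+t/2}(M)$.

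The attacker independently resamples each reward and next state using a maximal coupling of its laws under $M$ and $M''$. The result is distributed as clean data from $M''$. If it exceeds the budget $\epsilon+t$, the attacker leaves the data unchanged, and this has vanishing probability. Consistency on $M''$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Lemma 4** (Thinning). *If laws $\nu_1,\nu$ satisfy $\nu_1\le\nu/q$ with $q\in[1/2,1]$, then for every law $R$,*
$$\mathrm{KL}(\nu_1\|R)\le5\,\mathrm{KL}(\nu\|R)+4(1-q).$$

*Proof.* We may assume that the right side is finite. Let $u=d\nu/dR$, $w=q\,d\nu_1/d\nu\in[0,1]$ and $\varphi(u)=u\log u-u+1\ge0$. Since $\log w\le0$,
$$\mathrm{KL}(\nu_1\|R)\le\log\frac1q+\frac1q\Big[\mathrm{KL}(\nu\|R)+\int(1-w)\,u\log\frac1u\,dR\Big].$$
We claim that $u\log(1/u)\le u+1.4\varphi(u)$. If $\log(1/u)\le1$, this is immediate. Otherwise the left side is below $0.368$ and $\varphi(u)>0.264$.

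The integral is thus at most $1-q+1.4\,\mathrm{KL}(\nu\|R)$. Finally, use $1/q\le2$ and $\log(1/q)\le2(1-q)$. ∎

*Proof of (a).* We first show that, for $e\le1/2$, the conclusion of Theorem 3 implies
$$\min\{1,k_e(R,R')\}\le82\eta.\tag{11}$$
This is trivial if $\eta>1/20$. Otherwise let $t_0=\mathrm{TV}(\nu,R')$. If $t_0\le e$, use the pair $(\nu,R')$ and (6).

If $t_0>e$, put $q=(1-t_0)/(1-e)\ge1-10\eta$. In each of $\nu$ and $R'$, keep the common part, scale down the remainder until the total mass is $q$, and normalize. The resulting laws share mass $1-e$. By Lemma 4, their divergences from $R$ and $R'$ sum to at most $5\ell/n+80\eta\le82\eta$. This proves (11).

Now condition on the sampled cells. For a nonempty cell $x$ and an integer $\ell\ge1$, let $G_{x,\ell}$ be the event that both of the following hold:

- the conclusion of Theorem 3, with no requirement if $\eta\ge1$;
- $N_x\mathrm{KL}(\bar P_x\|P_x)\le S\log(N+1)+\ell$, where $\bar P_x$ is the clean empirical transition law.

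The method of types gives $\mathbb P(N_x\mathrm{KL}(\bar P_x\|P_x)>a)\le(N_x+1)^S\exp(-a)$. Hence $G_{x,\ell}$ fails with probability at most $5\exp(-\ell)$.

Let $L_x$ be the smallest $\ell$ for which $G_{x,\ell}$ holds. These variables are independent across cells and do not depend on the attack. Summing the tail bound gives $\mathbb E\exp(L_x/2)\le21$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_xL_x\le7K+2\log(2/\delta).$$

Define an admissible MDP $\hat M$ with transitions $\hat P_x$ and the reward laws supplied by Theorem 3 at $\ell=L_x$. Use $\delta_{\hat r_x}$ if the cell is empty or $\eta\ge1$. Then $\hat\pi\in\Pi^*(\hat M)$.

Write $d_\epsilon(M,\hat M)=\sum_x\mu_xW_x$ with $W_x\le1$. Apply (11) to the rewards and use the pair $(\bar P_x,\hat P_x)$ for the transitions. For each nonempty cell,
$$N_xW_x\le329L_x/\beta+S\log(N+1).$$

Let $J=\{x:N_x<N\mu_x/2\}$. For any fixed set $J'$ of cells, the total count is below $N\mu(J')/2$ with probability at most $\exp(-N\mu(J')/8)$. A union bound over the $2^K$ sets gives $N\mu(J)\le8(K+\log(2/\delta))$ with probability at least $1-\delta/2$.

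On both events, for a large enough universal $C$,
$$Nd_\epsilon(M,\hat M)\le2\sum_xN_xW_x+N\mu(J)<\frac C\beta\Big(KS\log(N+1)+\log\frac2\delta\Big)\le NI_\epsilon.$$
By the definition of $I_\epsilon$, no policy in $\Pi^*(\hat M)$ is suboptimal in $M$. ∎

*Proof of (b).* Choose $M'$ with $d_\epsilon(M,M')<I$ and $\pi\in\Pi^*(M')$ that is suboptimal in $M$. Apply Lemma 3. Each term $k_e$ increases by at most $-\log(1-t)$, so $d_\epsilon(M,M'')<I$ for small $t$. Every policy of optimal value in $M$ is suboptimal in $M''$.

Let $J$ be the set of cells where the minimum in $d_\epsilon(M,M'')$ equals one. In each other cell, choose nearly optimal pairs $(\nu,\nu')$ for the reward and for the transition. Writing $c_x$ for the sum of the four divergences, we can ensure that
$$\mu(J)+\sum_{x\notin J}\mu_xc_x<I.\tag{12}$$

We may also assume that each pair with a positive budget has distance strictly below it. To arrange this, mix both laws with a small weight of their normalized common part. That part has finite divergences by Lemma 4, so convexity preserves (12).

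The attacker resamples each entry outside $J$ using the kernel of a maximal coupling from $\nu$ to $\nu'$. It keeps the modified dataset if the budget allows, and the original otherwise.

Let $\Lambda$ be an auxiliary joint law of the original and modified datasets. Under $\Lambda$, cells are drawn from each $\mu_h$ conditioned to avoid $J$, and entries are drawn from the couplings. Since $\mu(J)<1/2$, the chain rule and (12) give two bounds:

- $\Lambda$ has divergence at most $2NI$ from the joint law of clean data from $M$ and its modification.
- The modified marginal of $\Lambda$ has divergence at most $2NI$ from clean data from $M''$.

For large $N$, the modification respects the budget with $\Lambda$-probability at least $2/3$. Let $G$ be the event that the learner, run on the modified data, returns a policy of optimal value in $M$. Then either $\Lambda(G)\ge1/3$ or $\Lambda(G^c\cap\{\text{budget respected}\})\ge1/3$.

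For every event $A$ and law $\mathbb P$, data processing gives
$$\Lambda(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\Lambda\|\mathbb P)+\log2.$$
The first case therefore yields failure probability at least $\frac18\exp(-6NI)$ on clean data from $M''$. The second yields the same bound on attacked data from $M$. ∎

## Appendix C: Proof of Proposition 2

For Theorem 1(b), only Lemma 3 needs a change. Put $\zeta=\min\{1,\sigma/4\}$, and replace the atom $i_x$ by $(1-\zeta)m(R_x')+\zeta i_x$. This atom is within $\sigma/4$ of $m(R'_x)$. The new centered moment is at most
$$(1-t)(\sigma+t\sigma/4)^p+t(\sigma/4)^p\le\sigma^p.$$
The new mean is $(1-t\zeta)m(R_x')+t\zeta i_x$, so the rest of the proof applies with gap $t\zeta$.

For Theorem 1(a), we use Theorem 3 of Chen et al. (2024). For $\bar\epsilon<1/32$ and $n>96\log(4/\delta)$, their trimmed mean has error at most
$$C_{1,\gamma}\sigma\bar\epsilon^{\,\alpha}+C_{2,\gamma}\sigma\big(n^{-1}\log(8/\delta)\big)^\alpha$$
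with probability at least $1-\delta$, for laws in $\mathcal C_\sigma^{\rm cen}$ under $\bar\epsilon$-corruption.

Round this estimate to the nearest point of a finite grid in $[0,1]$ with mesh at most $\sigma\bar\epsilon^{\,\alpha}$. With probability tending to one, the result $c$ satisfies $|c-m(R_x)|\le\xi\sigma$, where $\xi=(C_{1,\gamma}+2)\bar\epsilon^{\,\alpha}$.

Put $\sigma_1=(1+\xi)\sigma$, so that $\mathbb E_{R_x}|Y-c|^p\le\sigma_1^p$. Run SAFE-MEAN with the normalization $(Y-c)/\sigma_1$, and undo the normalization before clipping. The proof of Theorem 3 is unchanged, and a union bound over the grid handles the dependence of $c$ on the data.

Fix $t\in(0,\bar\epsilon]$. With probability tending to one, the output is the mean of a law $R'$ with $\mathbb E_{R'}|Y-c|^p\le\sigma_1^p$ and $\mathrm{TV}(R_x,R')\le\epsilon_x^R+t$. By Minkowski's inequality and (2) applied about $c$,
$$\big(\mathbb E_{R'}|Y-m(R')|^p\big)^{1/p}\le\sigma_1+\xi\sigma+2\sigma_1(2\bar\epsilon)^\alpha\le(1+C'_\gamma\bar\epsilon^{\,\alpha})\sigma.$$
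The class $\mathcal C^{\rm cen}_{\sigma'}$ is weakly compact and uniformly integrable. The argument of Lemma 2 therefore gives $\mathcal F_{\epsilon+t}=\mathcal F_\epsilon$ for this class when $t$ is small, and the proof concludes as in Appendix A. ∎
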